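# Sustained Regret in Weakly Mixable Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalnishkan and Vyugin showed that in a convex game with finitely many outcomes the regret to the better of two experts can be made $o(n)$, whereas in a non-convex game it can be kept linear at every length $n$ of a single play. This paper determines the convex games in which two experts, reacting to the learner, can keep the regret at the order of its minimax value at every length. The criterion is geometrical and requires neither boundedness nor smoothness. It implies that for every $f(n)=o(n)$ there is an unbounded convex binary game in which the regret can be kept above $f(n)$ for all large $n$. When the criterion fails, one strategy brings the regret below every positive fraction of the minimax value infinitely often on every play. For regular rates that outgrow an explicit function of the game, we give an exact series test.

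## 1 Introduction

In prediction with expert advice, a learner reads the predictions of some experts, makes a prediction of its own, and then observes an outcome. Its regret is the excess of its cumulative loss over that of the best expert. We consider finitely many outcomes, two experts, and deterministic learners.

The regret can be kept bounded exactly in the mixable games [2]. Kalnishkan and Vyugin [1] proved that it can be made $o(n)$ exactly in the convex games, and $O(\sqrt n)$ if the game is also bounded. They left lower bounds open, both for bounded and for unbounded games. For non-convex games they proved a lower bound of a strong form [1, Theorem 9]: against every strategy there is one play on which the regret is at least $\theta n$ *for all* $n$.

We ask how far this form of lower bound extends to convex games. The classical lower bounds [3,4,5] concern one length at a time. For two experts with bounded linear losses, Harvey, Liaw, Perkins and Randhawa [6] found the exact multiple of $\sqrt n$ that can be forced infinitely often. The bounds in [7,8] hold on every sequence, but apply to particular families of algorithms. None of these results prevents a learner from having much smaller regret along a subsequence of lengths that depends on the play.

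The answer is governed by an obstacle pointed out in [1, Section 6.1]. In an unbounded game the average of two loss vectors can be arbitrarily worse than the better of them. We measure the cost of clipping this average by a function $h(n)$. The main result, Theorem 5, states that the minimax regret can be sustained at all lengths if and only if it is $O(h(n))$, and expresses this condition in terms of the set of superpredictions.

Consequently the term $o(n)$ in [1] cannot be improved even along a subsequence (Corollary 6). The criterion also separates games with the same minimax rate. It holds for the exponential loss and fails for the absolute loss, although both have minimax regret of order $\sqrt n$. Theorem 7 decides which regular rates growing faster than $h$ can be sustained. The threshold depends on the curvature of the game.

Several ingredients have precedents. Lower bounds through stopping times are used in [6]. The estimate in Appendix C is a weak-type martingale argument in the manner of [10], and for the absolute loss our series has the form of Hirsch's test for the maximum of a random walk [11]. Approximate mixability and its relation to variance conditions are studied in [9]. The passage from midpoints to arbitrary weights in Appendix B adapts an argument on approximately convex functions [12].

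## 2 Preliminaries

### 2.1 Games and Experts

We adopt the assumptions of [1]. A game consists of a finite set $\Omega$ of outcomes, a compact space $\Gamma$ of predictions, and a continuous loss function $\lambda:\Omega\times\Gamma\to[0,+\infty]$. Every prediction is assumed to be the limit of a sequence of predictions whose losses are all finite.

**Proposition 1** ([1, Lemma 15]) *For every $\varepsilon>0$ there is $L_\varepsilon$ such that every $\gamma\in\Gamma$ admits $\gamma^*\in\Gamma$ with $\lambda(\omega,\gamma^*)\le\min\{\lambda(\omega,\gamma)+\varepsilon,L_\varepsilon\}$ for all $\omega$.*

On each trial the two experts predict, then the merging strategy predicts, and then the outcome is revealed. A *play* is an infinite sequence of experts' predictions and outcomes. The regret is
$$R_n=\mathrm{Loss}(n)-\min_{i=1,2}\mathrm{Loss}_i(n),$$
with $R_n=-\infty$ if both experts have infinite loss. The *minimax regret* $r(n)$ is the infimum over strategies of the supremum of $R_n$ over plays.

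Let $\gamma^\circ$ minimise $\sum_\omega\lambda(\omega,\gamma)$. If both experts predict $\gamma^\circ$, some outcome does not decrease the regret. Hence $r$ is non-negative and non-decreasing. Concatenating strategies shows that $r$ is subadditive.

### 2.2 Superpredictions

Operations and inequalities on vectors are coordinatewise, numbers are identified with constant vectors, and $\|\cdot\|$ is the maximum norm. Let $S$ be the set of *finite* vectors $a\in\mathbb R^\Omega$ such that $a\ge\lambda(\cdot,\gamma)$ for some $\gamma$. This set is closed. From now on the game is *convex*, i.e., $S$ is convex. Fix a number $L\ge1$ with $L\in S$.

For a distribution $p$ on $\Omega$ let $H(p)=\inf_{a\in S}E_pa$. By separation,
$$z\in S\iff E_pz\ge H(p)\text{ for all }p.\tag{1}$$
Proposition 1 gives $E_p\lambda(\cdot,\gamma)\ge H(p)$ for every $\gamma\in\Gamma$, where $0\cdot\infty=0$.

To *play* $a\in S$ means to output a prediction whose loss vector is at most $a$. In lower bounds we charge an expert who plays $a$ the full amount $a(\omega)$, which can only reduce the regret. In upper bounds we use Proposition 1 to replace the experts' loss vectors on trial $t$ by vectors in $S$ exceeding them by at most $2^{-t}$. This costs at most 1 in regret.

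### 2.3 Clipping and Curvature

**Definition 2** *The* clipped midpoint *of $a,b\in S$ at level $y>0$ is*
$$m_y(a,b)=\min\{(a+b)/2,\ a+y,\ b+y\}.$$
*Let $\delta(y)$ be the least $d\ge0$ such that $m_y(a,b)+d\in S$ for all $a,b\in S$. The* clipping cost *is*
$$h(n)=\min_{y\ge L}\,(y+n\delta(y)).$$

The function $\delta$ is non-increasing, 1-Lipschitz, and at most $L$. Averaging two predictions supplied by Proposition 1 gives $\delta(L_\varepsilon)\le\varepsilon$, so $\delta(y)\to0$ as $y\to\infty$. In bounded games $\delta$ eventually vanishes and $h$ is bounded. Note that
$$h(n)\le y\quad\text{implies}\quad\delta(y)\le y/n.\tag{2}$$

**Definition 3** *For $y,d>0$, let $X(y,d)$ be the least $X\ge y$ such that*
$$\frac{a+b}2-\frac{(a-b)^2}{X}+d\in S$$
*for all $a,b\in S$ with $\|a-b\|\le2y$.*

Put $c(p,a,b)=E_p(a+b)/2-H(p)\ge0$. By (1),
$$X(y,d)=\max\Big\{y,\ \sup\frac{E_p(a-b)^2}{c(p,a,b)+d}\Big\},\tag{3}$$
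where the supremum is over all $p$ and all such pairs. Thus $X$ is finite, non-decreasing in $y$, and non-increasing in $d$. Moreover,
$$X(\eta y,\eta d)\le X(y,d)/\eta\qquad(0<\eta\le1).\tag{4}$$

## 3 Sustained Regret

**Definition 4** *A function $f$ is* sustainable *in a game if there are $\theta>0$ and $B$ such that for every merging strategy for two experts there is a play with $R_n\ge\theta f(n)-B$ for all $n$.*

Here the experts' predictions may depend on the strategy, while in [1, Theorem 9] they are fixed. A sustainable function satisfies $\theta f-B\le r$, so $r$ is the largest possible rate. The main result tells when it is attained.

**Theorem 5** *For a convex game the following are equivalent:*

*(i) the minimax regret $r$ is sustainable;*

*(ii) $r(n)=O(h(n))$;*

*(iii) there is $K\ge1$ such that for all $y\ge L$ and all $a,b\in S$ with $\|a-b\|\le2y$,*
$$\frac{a+b}2-\frac{(a-b)^2}{Ky}+\delta(y)\in S.$$

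*If these conditions hold, then $h$ is sustainable too. If they fail, then $r$ is unbounded and some merging strategy achieves $\liminf_nR_n/r(n)\le0$ on every play.*

In a bounded convex game, therefore, $r$ is sustainable only if it is bounded. Unbounded games behave differently.

**Corollary 6** *For every $f(n)=o(n)$ there is a convex binary game in which every merging strategy for two experts has a play with $R_n\ge f(n)$ for all sufficiently large $n$.*

The corollary is derived in Appendix A, which also contains further examples.

When (ii) fails, we may ask which smaller rates are sustainable. Call $f$ *regular* if it is positive, non-decreasing and unbounded, and $f(n)/n$ is non-increasing. For integers $k$ with $4^k>f(1)$ put
$$t_k=\min\{n:f(n)\ge4^k\},\qquad y_k=f(t_k),\qquad u_k=\sqrt{\frac{y_k}{X(y_k,y_k/t_k)}}.\tag{5}$$
Regularity gives $4^k\le y_k<2\cdot4^k$. Hence $2y_k<y_{k+1}<8y_k$ and $t_{k+1}>2t_k$.

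**Theorem 7** *Let the game be convex and let $f$ be regular.*

*(a) If $\sum_ku_k<\infty$, then $f$ is sustainable, with experts' predictions fixed in advance.*

*(b) If $\sum_ku_k=\infty$ and $h(n)=o(f(n))$, then some merging strategy achieves $\liminf_nR_n/f(n)\le0$ on every play.*

In bounded games the condition $h=o(f)$ holds automatically. For the strategies in Theorems 5 and 7(b) we claim no bound at the remaining lengths.

Section 4 proves Theorem 7(a) and the equivalence of (ii) and (iii). Section 5 constructs the learner's strategies, and Section 6 constructs the adversary.

## 4 Curvature and the Minimax Regret

The first lemma provides an approximate step of the Aggregating Algorithm [2], together with protection against a large loss.

**Lemma 8** *Let $d>0$, $\delta(y)\le d\le y$, and $X=X(y,d)$. For all $a,b\in S$,*
$$m_{2y}(a,b)-\frac{\min\{(a-b)^2/4,\ y^2\}}{X}+3d\in S.\tag{6}$$
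*Furthermore, for all $x\ge8X$ and $\pi\in(0,1)$ there is $z\in S$ with*
$$z\le-x\ln\big((1-\pi)e^{-a/x}+\pi e^{-b/x}\big)+6d,\qquad z\le b+5y\log_2\frac2\pi.\tag{7}$$

The proof is in Appendix B. Take $x=8X$, let $\pi$ be the normalised exponential weight of the second expert, and sum the first inequality in (7) over the trials. Under the conditions of the lemma this gives
$$r(n)\le8X(y,d)\ln2+6nd+1.\tag{8}$$

The second lemma works in the opposite direction.

**Lemma 9** *Take a finite or infinite sequence of pairs $(t_k,y_k)$, where the $t_k$ are positive integers, $t_{k+1}\ge2t_k$, and $y_{k+1}\ge y_k>0$. Define $u_k$ as in (5). Suppose that $C\ge1$ and $C\sum_ku_k\le1/68$. Then there are two fixed sequences of experts' predictions such that every merging strategy has a sequence of outcomes with*
$$R_n\ge C\sum_{k:\,t_k\le n}y_k\qquad\text{for all }n.$$

The proof is in Appendix C. Applying the lemma with $C=1$ to a tail of the sequence (5), we get $R_n\ge0$ for all $n$ and $R_n\ge f(n)/4$ from a fixed length on. This proves Theorem 7(a).

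Now apply it to a single pair $(n,y)$, with $C=1/(68u)$ whenever this is at least 1. We obtain
$$\sqrt{yX(y,y/n)}\le68\max\{y,r(n)\}.\tag{9}$$

**PROOF that (ii) and (iii) are equivalent.** Let $y\ge L$, and let $d>0$ satisfy $\delta(y)\le d\le y$.

Assume (ii) and put $n=\lceil y/d\rceil$. Then $h(n)\le y+nd\le3y$. By (9), $X(y,d)\le X(y,y/n)\le Ky$, where $K$ does not depend on $y$ or $d$. Taking $d=\delta(y)$, or letting $d\to0$ if $\delta(y)=0$, gives (iii).

Conversely, (iii) gives $X(y,d)\le Ky$. By (8), $r(n)\le8Ky+6n\delta(y)+1$ for every $y\ge L$, which implies (ii). □

## 5 'Only If' Part

### 5.1 The Algorithm

Like the Weak Aggregating Algorithm of [1], our algorithm lowers its learning rate with time. Each decrease also allows it to shift the prior slightly towards the leading expert. If the lead changes hands, the regret is small at about that moment. If it never does, the prior eventually concentrates on the leader.

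The parameters are positive integers $t_1<\dots<t_J$ and numbers $y_1,\dots,y_J$. With $d_j=y_j/t_j$ and $X_j=X(y_j,d_j)$, we require
$$y_{j+1}\ge2y_j,\qquad d_{j+1}\le d_j,\qquad h(t_j)\le y_j,\qquad\sum_{j=1}^J\sqrt{y_j/X_j}\ge120.\tag{10}$$
Let $x_j$ be the least power of 2 that is at least $32X_j$, and let $v_j=\sqrt{y_j/x_j}$. The sequence $x_j$ is non-decreasing. Call $j$ *final* if $j=J$ or $x_{j+1}>x_j$.

The algorithm starts after any trial $t_0<t_1$, and all losses are counted from that moment. Let $g$ denote the current value of $\mathrm{Loss}_2-\mathrm{Loss}_1$. For prior odds $o_j$ put
$$V_j(g)=-x_j\ln\frac{1+o_je^{-g/x_j}}{1+o_j}.$$

```
(1)  o_1 := 1
(2)  FOR j = 1, ..., J
(3)    FOR t = t_{j-1}+1, ..., t_j
(4)      read the loss vectors a, b of experts 1, 2
(5)      play z from Lemma 8 with y = y_j, d = d_j, x = x_j, π = V_j'(g)
(6)      observe the outcome and update g
(7)      IF j > 1 and g < 0 THEN STOP
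(8)    END FOR
(9)    IF j = 1 THEN rename the experts so that g ≥ 0
(10)   IF j is not final THEN o_{j+1} := o_j
(11)   ELSE IF o_j < v_j^2 THEN STOP
(12)   ELSE o_{j+1} := o_j exp(-v_j / sqrt(o_j))
(13) END FOR
```

Lemma 8 is applicable on line (5) because of (2).

**Lemma 10** *On every play the algorithm stops on line (7) or (11). If it stops with index $j$, then there is a length $n\ge\max\{t_1,t_{j-1}\}$, no later than the stop, at which the regret accumulated since trial $t_0$ is at most $37y_j$.*

The proof is in Appendix D.

### 5.2 Repeating the Algorithm

Let $f$ be regular and use the notation (5). For $\eta\in(0,1]$, call a finite interval $I$ of indices an *$\eta$-window* if
$$h(t_k)\le\eta y_k\ \text{ for all }k\in I,\qquad\eta\sum_{k\in I}u_k\ge120.$$
By (4), the pairs $(t_k,\eta y_k)$, $k\in I$, satisfy (10). At the length $n$ supplied by Lemma 10 we have $y_k\le8f(n)$, where $k$ is the index at the stop. The regret accumulated by the algorithm is therefore at most $296\eta f(n)$.

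Suppose that for every $\eta$ there are $\eta$-windows starting arbitrarily late. Run the algorithm repeatedly, with $\eta=1,1/2,1/3,\dots$ Each time choose a window whose first $t_k$ exceeds the current length and whose first $\eta y_k$ exceeds the learner's loss so far. That loss is finite, since the learner plays vectors from $S$. Each run then contains a length with $R_n\le297\eta f(n)$. Hence $\liminf_nR_n/f(n)\le0$ on every play.

The hypotheses of Theorem 7(b) clearly supply such windows, so that theorem is proved.

Now suppose that (ii) fails. Then $r$ is unbounded and $\liminf_nh(n)/r(n)=0$. Put
$$f(n)=n\min_{i\le n}\frac{r(i)}i.$$
Since $r$ is non-decreasing and subadditive, $f$ is regular and $r/2\le f\le r$. By (9), $u_k\ge1/136$ for all $k$.

Given $\eta$, let $J=\lceil120\cdot136/\eta\rceil$. There are arbitrarily large $n$ with $h(n)\le\eta4^{-J}f(n)$. Let $k$ be the largest index with $t_k\le n$, so that $f(n)<4^{k+1}$. For $k-J<j\le k$ we have
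$$h(t_j)\le h(n)\le\eta4^{k+1-J}\le\eta y_j,$$
so these indices form an $\eta$-window. We obtain the strategy claimed in Theorem 5, and in particular (i) fails.

## 6 'If' Part

We assume (iii) and prove that $h$ is sustainable. Together with (ii), this gives (i). If $\delta$ vanishes somewhere, then $h$ is bounded and both experts may simply predict $\gamma^\circ$. So let $\delta$ be positive everywhere.

### 6.1 Choosing the Experts' Predictions

The experts will play a pair whose midpoint is expensive to clip. An arbitrary such pair will not do, because one outcome could separate their losses so far that no further regret can be extracted at the required rate. The following lemma controls this separation. Put $Q=3^{14}$ and $A=50Q^2$.

**Lemma 11** *For every $y_0\ge L$ with $\delta(y_0)>0$ there are numbers $D\ge y\ge y_0$, vectors $a,b\in S$ with $\|a-b\|\le D$, and a distribution $p$ such that*
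$$\delta(y)\ge\frac{\delta(y_0)}8,\qquad\delta(QD)\ge\frac{\delta(Ay)}8,\qquad H(p)\ge E_pm_{y/2}(a,b)+\frac{\delta(y)}{10}.$$

The proof is in Appendix E. For these objects write $Z=b-a$, $P=p(|Z|>y)$, and $\rho=H(p)-E_pm_{y/4}(a,b)$. Since $m_{y/2}-m_{y/4}=y/4$ where $|Z|>y$,
$$\rho\ge\delta(y)/10+yP/4.\tag{11}$$

Apply (6) with $d=\delta(y)$, so that $X\le Ky$ by (iii), and take expectations. Since $H(p)\ge E_pm_{y/2}$, we get
$$\frac{E_p\min\{Z^2/4,y^2\}}{Ky}\le E_p(m_{2y}-m_{y/2})+3\delta(y)\le\frac32yP+3\delta(y)\le30\rho.$$
Therefore
$$E_p\min\{Z^2,y^2\}\le120Ky\rho.\tag{12}$$

### 6.2 The Adversary

Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to 0 on $[-1/16,1/16]$ and to 1 outside $(-1/8,1/8)$. There is $C_0$ such that
$$\frac{\chi(v+w)+\chi(v-w)}2-\chi(v)\le C_0\min\{w^2,1\}$$
for all $v,w$. Put $\kappa=1/(240KC_0)$ and $g=\mathrm{Loss}_2-\mathrm{Loss}_1$.

Fix a merging strategy. We construct the play in epochs. At the start of an epoch, apply Lemma 11 with $y_0=\max\{L,16|g|\}$. The epoch ends when $|g|\ge y/8$, if this ever happens. During the epoch we track
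$$\Phi=R-\kappa y\,\chi(g/y),\qquad\text{where}\quad R=\mathrm{Loss}-\frac{\mathrm{Loss}_1+\mathrm{Loss}_2}2+\frac{|g|}2$$
is the current regret. At the start of the epoch $\Phi=R$, and throughout it $\Phi\le R$.

On each trial the experts play $(a,b)$ or $(b,a)$, so $g$ changes by $\pm Z(\omega)$. While $|g|<y/8$,
$$\frac{|g+Z|+|g-Z|}4-\frac{|g|}2=\frac{(|Z|-|g|)_+}2\ge\frac{a+b}2-m_{y/4}(a,b).$$
Average over the two assignments and over $\omega\sim p$. Under either assignment the learner's expected loss is at least $H(p)$. Hence $R$ grows on average by at least $\rho$. By (12), the subtracted term grows on average by at most $120\kappa C_0K\rho=\rho/2$.

The adversary can therefore choose an assignment and an outcome that increase $\Phi$ by at least
$$\rho/2\ge\delta(y)/20\ge\delta(y_0)/160.\tag{13}$$
If the learner's loss ever becomes infinite, there is nothing more to prove.

The quantity $\Phi$ starts at 0 and never decreases. At a change of epoch it jumps up by $\kappa y$, so afterwards $y\le\Phi/\kappa$. At that moment $|g|\le y/8+D$, and so the next value $y_0'$ of $y_0$ is at most $QD$. Lemma 11 gives
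$$\delta(y_0')\ge\delta(QD)\ge\delta(Ay)/8\ge\delta(A\Phi/\kappa)/8.$$
In the first epoch $y_0=L$.

Let $\Phi_n$ be the value after trial $n$ and put $Y=L+A\Phi_n/\kappa$. By (13), each of the first $n$ trials increased $\Phi$ by at least $\delta(Y)/1280$. Consequently
$$h(n)\le Y+n\delta(Y)\le L+(A/\kappa+1280)\Phi_n\le L+(A/\kappa+1280)R_n$$
for every $n$. This completes the proof of Theorem 5.

## Appendix A. Examples

### A.1 Proof of Corollary 6

Let $n_1=0$. For $j\ge2$ choose $n_j\ge\max\{2,n_{j-1}^4\}$ such that $f(n)\le n/j^2$ for all $n\ge n_j$. Let $\psi$ be piecewise linear with $\psi(n_j)=1/j$, and put $\psi(\infty)=0$. This function is convex and decreasing. Take $\Gamma=[0,\infty]$ with loss vectors $(\psi(\gamma),\gamma)$. The game is convex, and we may take $L=1$.

Let $n_j\le n<n_{j+1}$ with $j$ large. Clip the midpoint of the predictions $n$ and $\gamma$ at level $n$, and let $\gamma\to\infty$. Since $\delta\le1$, we get
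$$\delta(n)\ge\psi(2n+1)-\frac{\psi(n)}2\ge\frac1{j+2}-\frac1{2j}\ge\frac1{3j}.$$
Hence $h(n)\ge\min\{n,n\delta(n)\}\ge n/(3j)$.

Replacing $\gamma$ by $\min\{\gamma,n^{1/4}\}$ costs at most $\psi(n^{1/4})\le1/(j-1)$ per trial. In a convex game with losses in $[0,U]$, regret $2U\sqrt{n\ln2}$ is achievable [1, Corollary 14]. Thus
$$r(n)\le n/(j-1)+2n^{3/4}=O(n/j).$$
So (ii) holds and $h$ is sustainable. Since $h(n)\to\infty$ and $f(n)\le3h(n)/j$, the corollary follows. □

### A.2 Power Tails

Appendix A of [1] introduces the unbounded games with loss vectors $(s,s^{-\nu})$, $s\in[0,\infty]$. Exchanging the outcomes if necessary, let $0<\nu\le1$.

Clip the midpoint of the predictions $4y$ and $s\to\infty$ at level $y\ge L$. Since $\delta(y)\le y$, we get
$$\delta(y)\ge(6y)^{-\nu}-(4y)^{-\nu}/2\ge(4y)^{-\nu}/6.$$
Hence $h(n)=\Omega(n^{1/(1+\nu)})$.

For $U>1$, restricting $s$ to $[U^{-1/\nu},U]$ costs at most $U^{-\nu}$ per trial. By [1, Lemma 17], the restricted game is $e^{-\eta}$-mixable if $\eta\le(\nu+1)s^\nu/(\nu+s^{\nu+1})$ on this interval. This holds for $\eta=1/U$. The Aggregating Algorithm then gives $r(n)\le U\ln2+nU^{-\nu}$, so $r(n)=O(n^{1/(1+\nu)})$.

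By Theorem 5, the minimax regret has order $n^{1/(1+\nu)}$ and is sustainable. The case $\nu=1$ is the exponential loss $(e^\gamma,e^{-\gamma})$.

### A.3 Bounded Games

For $q>2$ take $\Omega=\{-1,1\}$, $\Gamma=[-1,1]$, and $\lambda(\omega,\gamma)=1+\omega\gamma+|\gamma|^q/q$.

Let $a',b'$ be the loss vectors of two predictions at distance $v$. Then $|a'-b'|\le2v$, and Clarkson's inequality gives $c(p,a',b')\ge(v/2)^q/q$. The uniform $p$ with predictions $\pm v/2$ attains both orders.

If $a\ge a'$, $b\ge b'$ and $\|a-b\|\le2y$, then
$$(a-b)^2\le2(a'-b')^2+4y(a-a'+b-b').$$
The last term has expectation at most $8y\,c(p,a,b)$. Therefore (3) gives $X(y,d)\asymp y+d^{2/q-1}$ for $d\le1\le y$.

Put $\alpha=(q-2)/(2q-2)$. Inequalities (8) and (9), with $y$ a suitable multiple of $n^\alpha$ and $d=y/n$, give $r(n)\asymp n^\alpha$. For a regular $f$ of order $n^\alpha/(\ln n)^\beta$, $\beta\ge0$, we get $u_k\asymp k^{-\beta(q-1)/q}$. By Theorem 7,
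$$\frac{n^\alpha}{(\ln n)^\beta}\ \text{ is sustainable if and only if }\ \beta>\frac q{q-1}.$$
For the absolute loss the same calculation gives $X(y,d)\asymp y+1/d$, which corresponds to $q=\infty$.

## Appendix B. Proof of Lemma 8

Write $m=m_y(a,b)$ and $Z=b-a$, and put
$$a'=\min\{(a+m)/2,\ m+y\},\qquad b'=\min\{(b+m)/2,\ m+y\}.$$
We have $m+d\in S$ and $m_y(a,m+d)+d\le a'+2d$. Hence $a'+2d\in S$, and likewise $b'+2d\in S$.

Both $a'$ and $b'$ lie between $m-y/2$ and $m+y$, so $\|a'-b'\|\le2y$. Also $(a'+b')/2\le m_{2y}(a,b)$.

On a coordinate with $|Z|\le2y$ we have $|a'-b'|=|Z|/2$. On a coordinate with $Z>2y$ we have $a'=m-y/2$ and $b'\ge m+y/2$, and the case $Z<-2y$ is symmetric. Thus $|a'-b'|\ge\min\{|Z|/2,y\}$. Definition 3, applied to $a'+2d$ and $b'+2d$, gives (6).

Denote the vector in (6) by $a\oplus b$. Clearly
$$a\oplus b\le\min\{a,b\}+5y.\tag{14}$$
We compare it with
$$s=-x\ln\frac{e^{-a/x}+e^{-b/x}}2=\frac{a+b}2-x\ln\cosh\frac Z{2x}.$$
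Where $|Z|\le8y$, the last term is at most $Z^2/(8x)\le\min\{Z^2/4,y^2\}/X$. Where $|Z|\ge8y$, we use that $s-\min\{a,b\}$ increases with $|Z|$, so it is at least $4y-8y^2/x\ge2y$. In both cases $a\oplus b\le s+3d$. With $\vartheta=e^{-3d/x}<1$, this reads
$$e^{-(a\oplus b)/x}\ge\frac\vartheta2\big(e^{-a/x}+e^{-b/x}\big).\tag{15}$$
Inequalities (14) and (15) hold for every pair in $S$.

Let $\Lambda=\vartheta/(2-\vartheta)$. For $\alpha,\beta\ge0$ with $\alpha+\beta<\Lambda$, define
$$z(\alpha,\beta)=\begin{cases}a\oplus z(2\alpha/\vartheta-1,\ 2\beta/\vartheta)&\text{if }\alpha>\vartheta/2,\\ b\oplus z(2\alpha/\vartheta,\ 2\beta/\vartheta-1)&\text{if }\alpha\le\vartheta/2<\beta,\\ a\oplus b&\text{otherwise.}\end{cases}$$
Each recursive call multiplies $\Lambda-\alpha-\beta$ by $2/\vartheta>2$ and keeps the arguments non-negative, so the recursion terminates. By (15) and induction,
$$e^{-z(\alpha,\beta)/x}\ge\alpha e^{-a/x}+\beta e^{-b/x}.$$
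Since $\vartheta^2<\Lambda$, we can take $z=z(\vartheta^2(1-\pi),\vartheta^2\pi)$. This gives the first inequality in (7).

Each use of the first case at least doubles $\beta/(\alpha+\beta)$. So the recursion begins with at most $\log_2(1/\pi)$ such uses, followed by an operation that involves $b$. Repeated application of (14) gives the second inequality in (7). □

## Appendix C. Proof of Lemma 9

Fix $k$ and omit it from the notation. Put $d=y/t$, $X=X(y,d)$, and $W=\sqrt{yX}=y/u\ge68y$. Since $X>y$, formula (3) supplies $p,a,b$ such that $Z=b-a$ and $c=c(p,a,b)$ satisfy
$$\|Z\|\le2y,\qquad E_pZ^2\ge X(c+d)/2.$$

Let $\ell=\lfloor y/(2(c+d))\rfloor$. Then $\ell\le t/2$, $\ell c\le y/2$, and $\ell E_pZ^2\ge W^2/4-4y^2$. Both $E_pa$ and $E_pb$ lie in $[H(p),H(p)+2c]$, so $\ell(E_pZ)^2\le4\ell cy\le2y^2$. Hence
$$\ell\,\mathrm{Var}_pZ\ge W^2/4-6y^2\ge W^2/8.$$

The $k$-th *block* consists of the trials in $(t_k-\ell_k,t_k]$. The blocks are disjoint. In the $k$-th block the experts play the corresponding $a$ and $b$, and the outcomes are drawn from the corresponding $p$. On all other trials both experts predict $\gamma^\circ$ and the outcomes are uniform. All outcomes are independent, and $p_t$ denotes the distribution on trial $t$.

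Let $\varphi_k(n)$ be the fraction of the $k$-th block completed after $n$ trials, and put $F(n)=C\sum_ky_k\varphi_k(n)$. Let $M_i(n)$ be the loss of expert $i$ minus its expectation. Since $2\ell_kc_k\le y_k$,
$$\mathrm{Loss}_i(n)\le\sum_{t\le n}H(p_t)+F(n)+M_i(n).\tag{16}$$

Consider the martingale $G=M_2-M_1$ and a bounded stopping time $\tau$. Let $\sigma$ be the minimum of $\tau$, $t_k$, and the first time at which $|G|>W_k$. Up to time $t_k$ the increments of $G$ are at most $4y_k$ in absolute value, so $|G_\sigma|\le2W_k$. Therefore
$$\frac{W_k^2}8\,E\varphi_k(\sigma)\le EG_\sigma^2\le2W_kE|G_\sigma|\le2W_kE|G_\tau|.$$
Moreover, $\varphi_k(\tau)\ne\varphi_k(\sigma)$ only if $|G_\sigma|>W_k$, which has probability at most $E|G_\tau|/W_k$. Thus $E\varphi_k(\tau)\le17E|G_\tau|/W_k$. Summing over $k$,
$$EF(\tau)\le17C\sum_ku_k\,E|G_\tau|\le E|G_\tau|/4.$$

For every strategy, $E\,\mathrm{Loss}(\tau)\ge E\sum_{t\le\tau}H(p_t)$. Also $E\min_iM_i(\tau)=-E|G_\tau|/2$. Together with (16), these give
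$$ER_\tau\ge E|G_\tau|/2-EF(\tau)\ge EF(\tau).\tag{17}$$

Suppose that every sequence of outcomes has a length with $R_n<F(n)$, and let $\tau$ be the first such length. Since $\Omega$ is finite, König's lemma shows that $\tau$ is bounded. Then $ER_\tau<EF(\tau)$, contrary to (17). So some sequence has $R_n\ge F(n)$ for all $n$, which proves the lemma. □

## Appendix D. Proof of Lemma 10

*The algorithm stops.* While $x_j$ stays constant, $v_j$ grows by a factor of at least $\sqrt2$ at each index. Also $x_j<64X_j$. By (10),
$$\sum_{j\text{ final}}v_j\ge(1-2^{-1/2})\frac{120}8>4.$$
On line (12) we have $\sigma_j:=v_j/\sqrt{o_j}\le1$, and so
$$\sqrt{o_{j+1}}=\sqrt{o_j}\,e^{-\sigma_j/2}\le\sqrt{o_j}-v_j/4.$$
Since $o_1=1$ and the odds remain positive, line (12) cannot be executed for every final $j$.

*The cost of changing the prior.* Suppose that line (12) is executed for $j<J$. We claim that
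$$V_j(g)\le V_{j+1}(g)+2y_j\qquad(g\ge0).\tag{18}$$
Both functions vanish at 0. We have $V_j'(g)=\phi(o_je^{-g/x_j})$, where $\phi(s)=s/(1+s)$ is increasing and 1-Lipschitz. Since $x_{j+1}\ge2x_j$, we get $V_j'\le V_{j+1}'$ for $g\ge2x_j\sigma_j$, and $V_j'-V_{j+1}'\le o_j\sigma_j$ for all $g\ge0$. Integration bounds the difference by $2x_jo_j\sigma_j^2=2y_j$.

*The invariant.* With $\pi=V_j'(g)$,
$$V_j(g+s)-V_j(g)=-x_j\ln(1-\pi+\pi e^{-s/x_j}).$$
By (7), each trial with index $j$ increases $\mathrm{Loss}-\mathrm{Loss}_1-V_j(g)$ by at most $6d_j$, and there are at most $t_j$ such trials. For $j=1$ this expression is symmetric in the experts, so line (9) does not affect it. Each execution of line (12) takes place with $g\ge0$ and is covered by (18). Hence, before and after every trial with index $j$,
$$\mathrm{Loss}\le\mathrm{Loss}_1+V_j(g)+8\sum_{i\le j}y_i\le\mathrm{Loss}_1+V_j(g)+16y_j.\tag{19}$$

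*A stop on line (11).* Here $g\ge0$ and $V_j(g)\le x_jo_j<y_j$. The regret is at most $17y_j$.

*A stop on line (7).* Let $g\ge0$ be the value before the last trial, and put $w=V_j'(0)\le1/2$. By concavity $V_j(g)\le wg$. So the regret before the last trial is at most $wg+16y_j$. If $wg\le20y_j$, this is at most $36y_j$.

Suppose that $wg>20y_j$. On the last trial $\pi\ge we^{-g/x_j}$. Since $\log_2(2/w)\le1/w$ and $x_j\ge32y_j$,
$$5y_j\log_2\frac2\pi\le\frac{5y_j}w+\frac{5y_jg}{x_j\ln2}\le\frac g4+\frac g4.$$
After this trial the second expert is the better one. By (19) and the second inequality in (7), the regret is then at most
$$(wg+16y_j-g)+g/2\le16y_j.$$

Finally, the replacement of the experts' predictions described in Subsection 2.2 adds at most $1\le y_j$. □

## Appendix E. Proof of Lemma 11

By (1), for the last inequality of the lemma it suffices to find $a,b$ with $m_{y/2}(a,b)+\delta(y)/10\notin S$. Call $y$ *steep* if $\delta(Qy)\le\delta(y)/4$.

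*Case 1: some steep $y\ge y_0$ satisfies $\delta(y)\ge\delta(y_0)/8$.* Choose $\bar a,\bar b\in S$ with $m_y(\bar a,\bar b)+0.9\,\delta(y)\notin S$. Put $\epsilon=\delta(Qy)$ and $m=m_{Qy}(\bar a,\bar b)$. Define vectors in $S$ by
$$a_0=b_0=m+\epsilon,\qquad a_{l+1}=m_{Qy}(\bar a,a_l)+\epsilon,\qquad b_{l+1}=m_{Qy}(\bar b,b_l)+\epsilon.$$
By induction,
$$a_l\le(1-2^{-l})\bar a+2^{-l}m+2\epsilon,\qquad0\le a_l-\min\{\bar a,\bar b\}\le(l+1)(Qy+\epsilon),$$
and similarly for $b_l$.

Take $a=a_{24}$, $b=b_{24}$, and $D=50Qy$. Then $\|a-b\|\le D$ and $QD=Ay$. We have $(a+b)/2\le(\bar a+\bar b)/2+2\epsilon$. Since $2^{-24}Q\le1/2$, we also have $a\le\bar a+y/2+2\epsilon$ and $b\le\bar b+y/2+2\epsilon$. Therefore
$$m_{y/2}(a,b)\le m_y(\bar a,\bar b)+2\epsilon\le m_y(\bar a,\bar b)+\delta(y)/2,$$
and so $m_{y/2}(a,b)+\delta(y)/10\notin S$.

*Case 2: there is no such $y$.* In particular $y_0$ is not steep. Since $0.9^{14}<1/4$, some $y\in\{y_0,3y_0,\dots,3^{13}y_0\}$ satisfies $\delta(3y)\ge0.9\,\delta(y)$. For this $y$ we have $\delta(y)\ge\delta(Qy_0)>\delta(y_0)/4$.

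Since $\delta$ is continuous and tends to 0, there is $D>y$ with $\delta(D)=\delta(y)/2$. Then $\delta(D)>\delta(y_0)/8$, so $D$ is not steep. Hence $\delta(QD)>\delta(y)/8\ge\delta(Ay)/8$.

Choose $\bar a,\bar b\in S$ with $m_{3y}(\bar a,\bar b)+0.85\,\delta(y)\notin S$, and put
$$a=m_y(\bar a,\bar b)+\delta(y),\qquad b=m_D(\bar a,\bar b)+\delta(D).$$
These vectors belong to $S$. Since $\delta(y)\le L\le y$, we have $\|a-b\|\le D$ and $a+y\le\min\{\bar a,\bar b\}+3y$. Also $(a+b)/2\le(\bar a+\bar b)/2+0.75\,\delta(y)$. Therefore
$$m_{y/2}(a,b)\le m_{3y}(\bar a,\bar b)+0.75\,\delta(y),$$
and again $m_{y/2}(a,b)+\delta(y)/10\notin S$. □
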